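# THE COST OF ELIMINATING VARIABLES FROM DESCRIPTIONS OF THE CUT POLYTOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many linear inequalities are needed to describe a polytope as a projection when the number of auxiliary variables is limited.

The cut polytope on $n+1$ nodes has a description with $2^n$ auxiliary variables and $2^n$ inequalities. We prove that, for every fixed $\varepsilon>0$, a description with at most $2^{(1-\varepsilon)n}$ auxiliary variables has $2^{\Omega(n^2)}$ inequalities. More generally, when $2^{n-k}$ auxiliary variables are allowed, the logarithm of the least number of inequalities is $n+k^2$, up to logarithmic factors.

The same theorem applies to systems of polynomial size. For every fixed $n\ge3$ it gives explicit 0/1 polytopes in $\mathbb R^p$, with $\Theta(p^{n/2})$ vertices, whose descriptions of polynomial size all need $p^{n/2}/(\log p)^{O(1)}$ auxiliary variables.

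## 1. INTRODUCTION

A system of $m$ linear inequalities

$$Ax+By\ge d \tag{1.1}$$

will be called a *description* of a set $Y\subseteq\mathbb R^p$ if $Y$ is the projection of its solution set onto $y$-space. The $v$ components of $x$ are the *auxiliary variables*. The coefficients are arbitrary real numbers. Linear equations may be added to (1.1) and are not counted in $m$. We study the following problem:

> Given a polytope $Y$ and a limit on $v$, find the least $m$ for which $Y$ has a description.

Kohler [13] sought a concise description with $v=0$ by eliminating the auxiliary variables one at a time. The obstacle he met was the growth of the intermediate systems. Every intermediate system is itself a description of $Y$. Our problem therefore asks how much of this growth remains when any reformulation is permitted.

We answer the question for the following polytopes. Let $n,q\ge2$ and $U=\{1,\dots,q\}^n$. For $u\in U$ let $y(u)$ be the 0/1 vector with $p=\binom n2q^2$ components

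$$y(u)_{ij\alpha\alpha'}=1\iff u_i=\alpha\text{ and }u_j=\alpha',\qquad i<j .$$

Put

$$Y(n,q)=\operatorname{conv}\{y(u)\mid u\in U\}.$$

This is the marginal polytope of $n$ variables with $q$ states and all pairwise interactions. The polytope $Y(n,2)$ is affinely equivalent to the correlation polytope, and hence to the cut polytope of the complete graph on $n+1$ nodes [6]. Writing $y$ as a convex combination of the $y(u)$ gives the *vertex description*, in which $v=m=q^n$.

Logarithms are to base 2. Our two main conclusions are these.

**(A)** Let $1\le k\le n$, and let $m(n,k)$ be the least number of inequalities in a description of $Y(n,2)$ with $v\le2^{n-k}$. There are absolute constants $c,C>0$ such that

$$c\left(n+\frac{k^2}{\log(2n/k)}\right)\ \le\ \log m(n,k)\ \le\ C\left(n+k^2\log 2k\right). \tag{1.2}$$

In particular, for fixed $\varepsilon>0$, every description of the cut polytope has more than $2^{(1-\varepsilon)n}$ auxiliary variables or has $2^{\Omega(n^2)}$ inequalities. With no auxiliary variables at all, $2^{O(n^2\log n)}$ inequalities suffice.

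**(B)** Fix $n\ge3$ and let $q$ grow, so that the vertex description has polynomial size. Every description of $Y(n,q)$ with polynomially many inequalities has $v\ge q^n/(\log q)^{O(1)}$. If $v\le q^{n-\varepsilon}$, where $0<\varepsilon<n-2$ is fixed, then $\log m\ge q^{\varepsilon/n-o(1)}$.

The exponential lower bounds for the cut polytope [8, 12] take no account of $v$, and so cannot exceed $2^n$. The best lower bounds on $v$ that we know in the literature, for descriptions of polynomial size, are linear in the dimension [5].

Section 2 gives the construction behind the upper bounds. Section 3 states the theorem from which all our lower bounds follow, and Sections 4 and 5 prove it. Section 6 deduces (A) and (B). Earlier work is discussed in Section 7, and Section 8 gives applications.

## 2. A METHOD OF PARTIAL ELIMINATION

There is a standard way to interpolate between the vertex description and the list of facets. One divides the vertices into groups, lists the facets of each group, and joins the groups by the formulation of Balas [1].

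We use the fact that a 0/1 polytope of dimension at most $\delta$, where $\delta\ge2$, has at most $2^{O(\delta\log\delta)}$ facets [9].

**Lemma 2.1**

Suppose that $U$ is partitioned into $G$ groups, and that the points $y(u)$ of each group span an affine space of dimension at most $\delta$, where $\delta\ge2$. Then $Y(n,q)$ has a description with

$$v\le G(\delta+1),\qquad m\le G\cdot2^{O(\delta\log\delta)}.$$

If $G=1$ we may take $v=0$.

**Proof:**

Write the convex hull of group $g$ as $\{o_g+E_gz\mid A_gz\ge d_g\}$. Here $z$ has at most $\delta$ components and ranges over a bounded set, and there is one inequality for each facet. Consider the system

$$y=\sum_g(\tau_go_g+E_gz_g),\qquad \sum_g\tau_g=1,\qquad A_gz_g\ge\tau_gd_g,\qquad\tau_g\ge0 .$$

By boundedness, $\tau_g=0$ forces $z_g=0$. So the system says exactly that $y$ is a convex combination of points of the $G$ hulls. If $G=1$ we use the facets of $Y(n,q)$ itself.

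Q.E.D.

The rest of the paper shows that this simple construction cannot be greatly improved.

## 3. THE KEY THEOREM

Call a pair $(i,\alpha)$, with $1\le i\le n$ and $1\le\alpha\le q$, a *cell*. An *array* $a$ assigns an integer $a_{i\alpha}$ to every cell. It defines a function on $U$ by

$$a(u)=\sum_{i=1}^na_{i,u_i}.$$

Each term in the expansion of $a(u)^2$ depends on at most two components of $u$. Hence there is a linear function $\ell_a$ with $\ell_a(y(u))=a(u)^2$ for all $u$. The inequalities $\ell_a(y)\ge0$ are valid on $Y(n,q)$, and they are the only valid inequalities we shall use.

The first step is the factorization argument of Yannakakis [16], with the dimension recorded.

**Lemma 3.1**

Suppose that (1.1) describes a set which contains $Y(n,q)$ and on which every $\ell_a$ is nonnegative. Then there are $m+1$ nonnegative functions on $U$ such that

(i) for every array $a$, the function $a(u)^2$ is a nonnegative linear combination of them, and

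(ii) their span has dimension $D\le\min(m+1,\ v+p+1)$.

**Proof:**

For each $u$ choose a solution $(x(u);y(u))$. For $j\le m$ let $f_j(u)$ be the slack of the $j$th inequality at this solution, and let $f_{m+1}\equiv1$. These are affine functions of $(x(u);y(u))$, which gives (ii).

By Farkas' Lemma, $\ell_a(y)$ agrees on the solution set with a nonnegative combination of the slacks and the constant 1. Evaluating at $(x(u);y(u))$ gives (i).

Q.E.D.

**Theorem 3.2**

There is an absolute constant $t_0\ge2$ with the following property. Let $n,q\ge2$, $r\ge1$ and $t\ge\max(t_0,\,n,\,\log nq)$ be integers. Let $f_1,\dots,f_M$ be nonnegative functions on $U$ such that, for every array $a$, the function $a(u)^2$ is a nonnegative combination of them. If $M\le t^r$, then the dimension $D$ of their span satisfies

$$D\ >\ \frac{q^n}{t^{48}\binom{n+256r}{n}} . \tag{3.1}$$

We have not tried to optimize the numerical constants.

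The idea of the proof is as follows. Choose $a$ at random. A function $f_j$ used to represent $a(u)^2$ must vanish wherever $a(u)=0$. If $M$ is small, it must also vanish on the zero sets of many arrays close to $a$. If $D$ is small, its sum over the level set $a(u)=s$ varies smoothly with $s$, on average over $j$. A smooth nonnegative function with two nearby zeros is almost flat there, and such functions cannot add up to one which grows like $s^2$.

## 4. THREE LEMMAS

We need the following notation.

(i) $N=q^n$, $R=256r$ and $V=\binom{n+R}{n}$. Thus $V$ is the number of nonnegative integer $R$-vectors with sum at most $n$.

(ii) $\chi_u$ is the 0/1 vector, indexed by cells, whose ones are at the $n$ cells $(i,u_i)$.

(iii) If $h$ maps the cells to $\{1,\dots,R\}$, then $H$ is the linear map which sends the unit vector of a cell $c$ to the unit vector $e_{h(c)}$ of $\mathbb R^R$. We put $\eta(u)=H\chi_u$. This is a nonnegative integer vector with sum $n$, so $\eta$ takes at most $V$ values.

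(iv) For a function $\nu$ on $U$ and a set $S\subseteq U$, we write $\nu(S)=\sum_{u\in S}\nu(u)$.

(v) $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For a function $G$ of finite support on the integers,

$$\hat G(\theta)=\sum_sG(s)\,\mathbf e(\theta s),\qquad J(G)=\int_{-1/2}^{1/2}|2\pi\theta|^3\,|\hat G(\theta)|\,d\theta .$$

**Lemma 4.1**

Let $G\ge0$ have finite support on the integers. If $G(0)=G(z)=0$ for some integer $z$ with $|z|\ge2$, then

$$G(1)+G(-1)\le|z|\,J(G).$$

**Proof:**

Put $G''(s)=G(s+1)-2G(s)+G(s-1)$. By Fourier inversion and the inequality $|\mathbf e(\theta)-1|\le|2\pi\theta|$, we have $|G''(s+1)-G''(s)|\le J(G)$ for every $s$.

The maximum of $G$ over the integers from $0$ to $z$ is attained at some $s$ strictly between them, and there $G''(s)\le0$. Hence

$$G(1)+G(-1)=G''(0)\le G''(s)+|s|\,J(G)\le|z|\,J(G).$$

Q.E.D.

**Lemma 4.2**

Let $g_1,\dots,g_M$ be nonnegative functions on a nonempty finite set $\Omega$. Suppose that their sum is identically 1 and that their span has dimension at most $D$. Then

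$$\sum_j\max_{u\in\Omega}g_j(u)\le D.$$

**Proof:**

Let $g_j$ attain its maximum at $u^j$. The matrix with $(j,l)$ entry $g_l(u^j)$ is stochastic and has rank at most $D$. It therefore has at most $D$ nonzero eigenvalues, each of modulus at most 1. Its trace is the sum in question.

Q.E.D.

**Lemma 4.3**

Let $\nu\ge0$ be a fixed function on $U$. Let the values $h(c)$ be independent random variables, each taking any given value with probability at most $2/R$. Then

$$\mathbb E\,\max_W\ \nu\{u\mid\eta(u)\in W\}\ \le\ \tfrac12\,\nu(U)+V\max_u\nu(u),$$

where $W$ ranges over the linear subspaces of $\mathbb R^R$ of dimension at most $8r$.

**Proof:**

We may assume that $\nu(U)=1$. Put $\nu^*=\max_u\nu(u)$ and $K=32r$. Draw $K$ points from $\nu$, independently of one another and of $h$. Let $\kappa$ be the rank of their vectors $\chi_u$, and let $\kappa'$ be the rank of their vectors $\eta(u)$.

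A point of a subspace of dimension less than $K$ is determined by fewer than $K$ suitably chosen coordinates. Since $K\le R$, such a subspace contains at most $V$ of the vectors $\chi_u$. So each sample lies in the span of its predecessors with probability at most $V\nu^*$, and

$$\mathbb E\,\kappa\ge K(1-V\nu^*).$$

Now fix the samples. Their span has a basis $s_1,\dots,s_\kappa$ in reduced echelon form. That is, there are cells $c_1,\dots,c_\kappa$ such that $s_l$ equals 1 at $c_l$ and 0 at the other chosen cells. Thus

$$Hs_l=e_{h(c_l)}+z_l,$$

where $z_l$ depends only on the values of $h$ at the cells not chosen. Reveal those values first, and then reveal $h(c_1),h(c_2),\dots$ in turn.

The vector $Hs_l$ lies in the span of $Hs_1,\dots,Hs_{l-1}$ only if $e_{h(c_l)}$ lies in an already determined affine space of dimension at most $l-1$. The unit vectors are affinely independent, so this space contains at most $l$ of them. The event therefore has probability at most $2K/R=1/4$. Consequently

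$$\mathbb E\,\kappa'\ge K\left(\tfrac34-V\nu^*\right). \tag{4.1}$$

On the other hand, fix $h$, and let $W$ attain the maximum in the statement, with value $\mu(h)$. The rank $\kappa'$ is at most $8r=K/4$ plus the number of samples with $\eta(u)\notin W$. Averaging over the samples and then over $h$ gives

$$\mathbb E\,\kappa'\le K\left(\tfrac54-\mathbb E\,\mu(h)\right).$$

Together with (4.1), this gives $\mathbb E\,\mu(h)\le\frac12+V\nu^*$.

Q.E.D.

## 5. PROOF OF THE KEY THEOREM

Put $Q=t^6$ and suppose, contrary to (3.1), that

$$DV\le NQ^{-8}. \tag{5.1}$$

All constants implied by $O(\cdot)$ in this section are absolute, and $t_0$ is taken to be large.

For every array $a$ fix, once and for all, a representation

$$a(u)^2=\sum_{j=1}^Mg_j(u), \tag{5.2}$$

in which $g_j$ is a nonnegative multiple of $f_j$. Let

$$\Omega=\{u\mid a(u)=\pm1\}.$$

Both $\Omega$ and the $g_j$ depend on $a$ alone, and $|\Omega|=\sum_jg_j(\Omega)$. We shall choose $a$ at random and obtain incompatible lower and upper bounds for $\mathbb E|\Omega|$.

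**(i) The random array**

Choose $0<\lambda<1$ with $\lambda/(1-\lambda)^2=Q^2$, so that $\lambda\ge1-1/Q$. Consider the distribution on the integers which gives $z$ a probability proportional to $\lambda^{|z|}$. Its characteristic function is

$$\mathbb E\,\mathbf e(\theta z)=(1+4Q^2\sin^2\pi\theta)^{-1}.$$

It has mean 0, variance $2Q^2$ and fourth moment $O(Q^4)$.

Let $P_k$ be the distribution of a sum of $k\ge1$ independent copies. The inequality $P_k(z')\ge\lambda^{|z-z'|}P_k(z)$ holds for $k=1$ and is preserved by convolution. Hence

$$P_k(z')\ge\tfrac12P_k(z)\qquad\text{whenever }|z-z'|\le Q/2. \tag{5.3}$$

Make three independent random choices:

(a) an array $a^0$ whose entries are independent with distribution $P_t$;

(b) a uniformly random map $h$ from the cells to $\{1,\dots,R\}$;

(c) a uniformly random vector $w\in\{1,\dots,t\}^R$.

For any $w'\in\{1,\dots,t\}^R$ define the array $a^{w'}$ by $a^{w'}_c=a^0_c+2w'_{h(c)}$. Then

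$$a^{w'}(u)=a^0(u)+2\,w'\cdot\eta(u),\qquad 0\le2\,w'\cdot\eta(u)\le2tn\le2t^2 . \tag{5.4}$$

Our random array is $a=a^w$.

For fixed $u$, the variable $a^0(u)$ has distribution $P_{nt}$, and $nt\le t^2$. It follows that

$$\mathbb E\,a(u)^2=O(t^2Q^2),\qquad\mathbb E\,a(u)^4=O(t^4Q^4). \tag{5.5}$$

By Chebyshev's inequality, $|a^0(u)|<2tQ$ with probability at least $1/2$. The characteristic function of $P_{nt}$ is positive, so $P_{nt}$ is largest at 0. Therefore $P_{nt}(0)\ge1/(8tQ)$.

Since $2t^2+1\le Q/2$, relations (5.3) and (5.4) show that each of the events $a(u)=1$ and $a(u)=-1$ has probability at least $1/(16tQ)$. Thus

$$\mathbb E|\Omega|\ge\frac N{8t^7}. \tag{5.6}$$

**(ii) Each function serves many arrays**

Fix $a^0$ and $h$, and define

$$T_j=\{w'\in\{1,\dots,t\}^R\mid f_j(u)=0\text{ whenever }a^{w'}(u)=0\}.$$

By (5.2), $w\in T_j$ for every $j$ such that $g_j$ is not identically zero.

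If $T_j$ is nonempty, let $W_j\subseteq\mathbb R^R$ be the space of vectors orthogonal to all differences of elements of $T_j$. Call $T_j$ *thin* if $\dim W_j>8r$.

The affine hull of a thin set has dimension at most $R-8r-1$, so that many coordinates determine its points. A thin set therefore has at most $t^{R-8r-1}$ elements. Let $\mathcal B$ be the event that $w$ lies in some thin $T_j$. Since $w$ is independent of $a^0$ and $h$,

$$\Pr(\mathcal B)\le M\,t^{-8r-1}\le t^{-8}. \tag{5.7}$$

**(iii) Splitting the sum**

For each $j$ and each value $\xi$ of $\eta$, define a function on the integers by

$$G_{j\xi}(s)=g_j\{u\mid\eta(u)=\xi,\ a(u)=s\}.$$

Put

$$J=\sum_{j,\xi}J(G_{j\xi}),\qquad X=\sum_j\ \max_{\dim W\le8r}\ g_j\{u\in\Omega\mid\eta(u)\in W\}.$$

We claim that

$$|\Omega|\le X+2t^2J\qquad\text{unless }\mathcal B\text{ occurs}. \tag{5.8}$$

Indeed, $|\Omega|=\sum_{j,\xi}\bigl(G_{j\xi}(1)+G_{j\xi}(-1)\bigr)$. Consider an index $j$ for which $g_j$ is not identically zero. Then $w\in T_j$, and outside $\mathcal B$ we have $\dim W_j\le8r$. So the terms with $\xi\in W_j$, over all such $j$, contribute at most $X$.

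If $\xi\notin W_j$, there is a $w'\in T_j$ for which $z=2(w-w')\cdot\xi$ is nonzero. Then $2\le|z|\le2t^2$. By (5.4), the conditions $\eta(u)=\xi$ and $a(u)=z$ imply that $a^{w'}(u)=0$, and hence that $g_j(u)=0$. Thus $G_{j\xi}(z)=0$. Also $G_{j\xi}(0)=0$ by (5.2). Lemma 4.1 now bounds the term by $2t^2J(G_{j\xi})$, and (5.8) follows.

**(iv) The estimate of $X$**

Condition on $a$ and $w$. This fixes $\Omega$ and all the $g_j$. The values $h(c)$ remain independent, and the conditional probability that $h(c)=l$ is proportional to $P_t(a_c-2w_l)$. By (5.3) these $R$ numbers are within a factor 2 of one another. So each conditional probability is at most $2/R$.

We may therefore apply Lemma 4.3 to each $g_j$, restricted to $\Omega$. On $\Omega$ the $g_j$ have sum 1, so by Lemma 4.2 their maxima there have sum at most $D$. (If $\Omega$ is empty then $X=0$.) Summing over $j$ and removing the conditioning, we obtain

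$$\mathbb EX\le\tfrac12\,\mathbb E|\Omega|+DV. \tag{5.9}$$

**(v) The estimate of $J$**

Put $S(\theta)=\sum_{j,\xi}|\hat G_{j\xi}(\theta)|$, so that

$$J=\int_{-1/2}^{1/2}|2\pi\theta|^3S(\theta)\,d\theta.$$

By (5.2) we always have $S(\theta)\le\sum_ua(u)^2$. By (5.5), the range $|\theta|\le1/Q$ therefore contributes $O(Q^{-4}\cdot Nt^2Q^2)=O(Nt^2Q^{-2})$ to $\mathbb EJ$.

Now fix $\theta$ with $1/Q\le|\theta|\le1/2$. Let $L_h\subseteq\mathbb C^U$ be the span of all products $f_j\cdot\mathbf 1[\eta=\xi]$. This space depends only on $h$ and has dimension at most $DV$. Let $\Pi$ be the orthogonal projection onto it, for the standard inner product of $\mathbb C^U$.

Choose complex numbers $\epsilon_{j\xi}$ of modulus 1 with $\epsilon_{j\xi}\hat G_{j\xi}(\theta)=|\hat G_{j\xi}(\theta)|$, and put

$$F(u)=\sum_j\epsilon_{j,\eta(u)}\,g_j(u),\qquad\psi(u)=\mathbf e(-\theta a(u)).$$

Then $F\in L_h$, and $|F(u)|\le a(u)^2$ by (5.2). Hence

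$$S(\theta)=\sum_uF(u)\overline{\psi(u)}\ \le\ \Bigl(\sum_ua(u)^4\Bigr)^{1/2}\,\|\Pi\psi\| . \tag{5.10}$$

This bound treats all the functions at once and does not involve $M$.

Let $\varphi$ be the value at $\theta$ of the characteristic function of $P_t$. Since $|\sin\pi\theta|\ge2|\theta|\ge2/Q$, we have

$$0<\varphi\le17^{-t}\le\frac1{nq}.$$

Condition on $h$ and $w$, and let $\Gamma$ be the conditional expectation of the matrix $\psi\psi^*$. Each position in which $u$ and $u'$ differ contributes two independent entries of $a^0$ to $a(u)-a(u')$. So $|\Gamma_{uu'}|=\varphi^{2\Delta}$, where $\Delta$ is the number of such positions. The absolute values in each row of $\Gamma$ thus have sum

$$\bigl(1+(q-1)\varphi^2\bigr)^n\le(1+1/n)^n<3 .$$

The eigenvalues of the Hermitian matrix $\Gamma$ are therefore at most 3. Hence the conditional expectation of $\|\Pi\psi\|^2$ is $\operatorname{tr}(\Pi\Gamma)\le3DV$.

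Take expectations in (5.10) and apply the Cauchy–Schwarz inequality. With (5.5) and (5.1) this gives

$$\mathbb E\,S(\theta)=O\bigl(t^2Q^2\sqrt{NDV}\bigr)=O(Nt^2Q^{-2}).$$

Combining the two ranges of $\theta$, we have

$$\mathbb EJ=O(Nt^2Q^{-2})=O(Nt^{-10}). \tag{5.11}$$

**(vi) Conclusion**

Since $|\Omega|\le N$, relations (5.7), (5.8), (5.9) and (5.11) give

$$\mathbb E|\Omega|\le Nt^{-8}+\tfrac12\,\mathbb E|\Omega|+DV+O(Nt^{-8}).$$

By (5.1) it follows that $\mathbb E|\Omega|=O(Nt^{-8})$. This contradicts (5.6) when $t_0$ is large enough.

Q.E.D.

## 6. THE MOST CONCISE DESCRIPTIONS OF Y(n,q)

In this section $D$ is the dimension supplied by Lemma 3.1. Every description has $m\ge2$, because $Y(n,q)$ is bounded and is not a point.

**Lemma 6.1**

There are absolute constants $c_1,C_1>0$ with the following property. If $C_1\log n\le k\le n$ and a description of $Y(n,2)$ has $D\le2n^2\,2^{n-k}$, then

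$$\log(m+1)\ge\frac{c_1k^2}{\log(2n/k)}.$$

**Proof:**

Put

$$\Lambda=\log(2n/k)\ge1,\qquad t=\lfloor2^{k/192}\rfloor,\qquad r=\lfloor k/(2^{13}\Lambda)\rfloor.$$

If $C_1$ is large, then $t$ satisfies the hypothesis of Theorem 3.2, and also $t\ge2^{k/200}$, $r\ge1$ and $2n^2\le2^{k/4}$.

We have $R=256r\le R_0$, where $R_0=k/(32\Lambda)\le n$. Also $V\le(6n/R)^R$, and this expression increases with $R$ for $R\le n$. Hence

$$\log V\le R_0\log(6n/R_0)=R_0\bigl(\Lambda+\log(96\Lambda)\bigr)\le9\Lambda R_0\le k/2 .$$

Since $t^{48}\le2^{k/4}$, we get $Dt^{48}V\le2^n$. So (3.1) fails, and therefore $m+1>t^r$. Finally, $r\ge k/(2^{14}\Lambda)$ and $\log t\ge k/200$.

Q.E.D.

**Theorem 6.2**

The inequalities (1.2) hold for all $n\ge2$ and $1\le k\le n$. Moreover every description of $Y(n,2)$, whatever the value of $v$, has

$$m\ge2^{\,n-O(\sqrt{n\log n})}. \tag{6.1}$$

**Proof:**

We begin with (6.1), for which we may assume that $n$ is large. Put $k_0=C_2\sqrt{n\log n}$, where $C_2$ is a large constant. Suppose that $m+1\le2^{n-k_0}$. Then $D\le2^{n-k_0}$, and Lemma 6.1 gives $\log(m+1)\ge n$. This is a contradiction, so (6.1) holds. In particular $\log m=\Omega(n)$.

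Now let $v\le2^{n-k}$. Since $p=2n(n-1)$, we have $D\le v+p+1\le2n^2\,2^{n-k}$. If $k\ge C_1\log n$, the lower bound in (1.2) follows from Lemma 6.1 and $\log m=\Omega(n)$. If $k<C_1\log n$, then $k^2=O(n)$ and the latter bound is enough.

For the upper bound put

$$k'=\min\bigl(n,\ \lceil k+\log(n^2+1)\rceil\bigr),$$

and group the elements of $U$ according to their first $n-k'$ components. Each group spans an affine space of dimension at most $k'^2$. By Lemma 2.1 there is a description with $v\le2^{n-k}$ and $\log m\le n+O(k'^2\log k')$. If $k\ge\log n$ then $k'=O(k)$. Otherwise $k'^2\log k'=O(n)$.

Q.E.D.

**Theorem 6.3**

Fix $n\ge3$. There is a constant $c_n>0$ such that, for all $q\ge2$, every description of $Y(n,q)$ satisfies

$$(v+p+1)\,(\log m)^n\ \ge\ \frac{c_n\,q^n}{(\log q)^{48}} . \tag{6.2}$$

For fixed $0<\varepsilon<n-2$ and $q\to\infty$, the least $m$ among descriptions with $v\le q^{n-\varepsilon}$ satisfies

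$$q^{\varepsilon/n-o(1)}\ \le\ \log m\ \le\ q^{2\varepsilon/(n-2)+o(1)} . \tag{6.3}$$

**Proof:**

Apply Theorem 3.2 with the least admissible $t$, which is $O(\log q)$ for fixed $n$, and with $r=\lceil\log(m+1)\rceil\le3\log m$. Since $\binom{n+256r}{n}\le(257r)^n$, we obtain (6.2). As $p=O(q^2)$, the lower bound in (6.3) follows.

For the upper bound, divide $\{1,\dots,q\}$ into $\lceil q/\beta\rceil$ blocks of size at most $\beta$, where $\beta\le q$. This divides $U$ into at most $(2q/\beta)^n$ boxes, each spanning an affine space of dimension at most $n^2\beta^2$. Lemma 2.1 gives

$$v=O(q^n/\beta^{n-2}),\qquad\log m=O(\beta^2\log q),$$

with constants depending on $n$. Now take $\beta=\lceil C_nq^{\varepsilon/(n-2)}\rceil$ for a large enough constant $C_n$.

Q.E.D.

If $m$ is polynomial in $q$, then (6.2) gives $v=\Omega\bigl(q^n/(\log q)^{n+48}\bigr)$. This completes the proof of (A) and (B).

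## 7. COMPARISON WITH OTHER METHODS

**(i) Counting facets.** By Kohler's Theorem 5.3 [13], the inequalities needed after eliminating $v$ variables are each derived from at most $v+1$ of the original ones. So a polytope with $\Phi$ facets can have a description only if

$$\Phi\le(m+1)^{v+1}. \tag{7.1}$$

The work closest to ours is that of Conforti, Di Summa and Faenza [5]. They use this inequality to show that the convex hull of two polytopes in $\mathbb R^p$ may require $\Omega(p)$ auxiliary variables in any description of polynomial size.

For a 0/1 polytope of dimension $\delta$ we have $\log\Phi=O(\delta\log\delta)$ and $m>\delta$. Thus (7.1) can never force more than $O(\delta)$ auxiliary variables. Theorem 6.3 forces any fixed power of $\delta$. For the cut polytope, Theorem 6.2 forces $2^{n-o(n)}$ auxiliary variables whenever $m=2^{o(n^2)}$.

**(ii) Extension complexity.** Yannakakis [16] related the least $m$, with $v$ unrestricted, to nonnegative factorizations. The ranks of the factors in such factorizations were studied by Gillis and Glineur [10].

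Fiorini, Massar, Pokutta, Tiwary and de Wolf [8] proved that $m\ge2^{\Omega(n)}$ for the cut polytope. The use of squares of linear forms as the test inequalities comes from their work. Kaibel and Weltge [12] obtained the bound $(3/2)^n$, and (6.1) raises the base to its optimal value 2. Lower bounds for semidefinite descriptions are proved in [15] and [14]. None of these results limits $v$, so the vertex description caps all of them at $2^n$.

**(iii) Borrowed tools.** The Fourier treatment of random subset sums is standard; see, for example, [2]. The map $H$ is an unsigned form of the sparse embeddings used in numerical linear algebra [4]. Lemma 4.2 is an elementary trace bound for which we claim no novelty.

As far as we know, two parts of the argument are new. One is the use of the dimension $D$, through (5.10), to control all the slacks at once. The other is the counting of nearby zeros in steps (ii) and (iii) of Section 5.

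**(iv) What remains.** Logarithmic factors separate the two sides of (1.2), and the exponents in (6.3) differ by the factor $2n/(n-2)$. The method also says nothing about semidefinite constraints of large order, since one such constraint implies all the inequalities $\ell_a\ge0$.

## 8. APPLICATIONS

**(i) Fourier–Motzkin Elimination**

Start from the vertex description of the cut polytope and eliminate auxiliary variables. Allow any order of elimination, any change of the auxiliary variables, and any removal of redundant inequalities. For fixed $\varepsilon>0$, Theorem 6.2 shows that the system has $2^{\Omega(n^2)}$ inequalities by the time $2^{(1-\varepsilon)n}$ auxiliary variables remain.

Theorem 6.3 gives a similar conclusion for inputs of polynomial size. Fix $n\ge3$ and $0<\varepsilon<n-2$, and start from the vertex description of $Y(n,q)$. The system has $2^{q^{\Omega(1)}}$ inequalities while a fraction $q^{-\varepsilon}$ of the variables is still present.

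**(ii) Unions Of Many Polytopes**

Fix $n\ge3$. The $q^2$ points $y(u)$ with prescribed $u_3,\dots,u_n$ are the vertices of a simplex. Hence $Y(n,q)$ is the convex hull of $G=q^{n-2}$ simplices in $\mathbb R^p$.

The formulation of Balas [1] uses $O(Gp)$ variables. By (6.2), every description of polynomial size needs $Gp/(\log p)^{O(1)}$ of them. So the optimality which [5] establishes for two polytopes extends, up to logarithmic factors, to $\Theta(p^{(n-2)/2})$ polytopes for every fixed $n\ge3$.

**(iii) Linear Substitutes For The Semidefinite Relaxation**

Let $q=2$. Encode $u$ by signs $\sigma_1,\dots,\sigma_n$ and put $\sigma_0=1$. The entries of the matrix $\Sigma=\sigma\sigma^T$ above the diagonal are affine coordinates for $Y(n,2)$.

Every array has the form $a(u)=b\cdot\sigma$ for a real vector $b$, so in these coordinates $\ell_a=b^T\Sigma b$. This is nonnegative on the Goemans–Williamson relaxation [11], which consists of the positive semidefinite matrices with unit diagonal.

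By Lemma 3.1, the lower bounds of Theorem 6.2 therefore hold for every polyhedron lying between the cut polytope and that relaxation. Bounds of the form $2^{\Omega(n)}$ for polyhedra lying between the correlation polytope and an outer relaxation appear in [3].

**(iv) Nonlinear Convex Constraints**

Say that a constraint has *width* $\omega$ if it requires an affine image of $(x;y)$ in $\mathbb R^\omega$ to lie in a given convex set. The convex set may be arbitrary.

**Corollary 8.1**

For every $0<\varepsilon\le1$ there is a $\gamma>0$ such that the following holds for large $n$. Suppose that linear equations and convex constraints of width at most $\gamma n$ describe $Y(n,2)$, using at most $2^{(1-\varepsilon)n}$ auxiliary variables. Then there are at least $2^{\gamma n^2}$ convex constraints.

**Proof:**

For each $u$ choose a solution $(x(u);y(u))$. In each constraint, replace the convex set by the convex hull of the images of these $2^n$ solutions. The new solution set is convex, contains the chosen solutions, and lies within the old solution set. So it still projects onto $Y(n,2)$.

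Each of the hulls has dimension at most $\gamma n$, so each of its facets is determined by at most $\gamma n$ vertices. It therefore has at most $2^{\gamma n^2}$ facets. Thus $m'$ convex constraints yield a linear description with at most $m'2^{\gamma n^2}$ inequalities and the same auxiliary variables.

By (1.2) with $k=\varepsilon n$, this number is at least $2^{2\gamma n^2}$, where $\gamma=c\varepsilon^2/\bigl(2\log(2/\varepsilon)\bigr)$.

Q.E.D.

The corollary covers exponential cones, second-order cones of dimension at most $\gamma n$, and matrix inequalities of order at most $\sqrt{\gamma n}$. For matrix inequalities of fixed order, with $v$ unrestricted, Fawzi and Parrilo [7] proved the bound $2^{\Omega(n)}$.
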